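# Tight Bounds On Decentralisation Without Identities In Poisson Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how decentralised a system can be in equilibrium when its designer chooses the reward rule but cannot tell which identities belong to the same player. We use the normalised total effort game of Azouvi and Hicks, with a target for the total effort. The number of players is Poisson with mean $n$. They are risk neutral, have independent private linear costs, and share a valuation $v$ for decentralisation.

Suppose that rewards are non-negative and limited by a fixed budget that exceeds the highest cost of meeting the target. If costs have a density bounded above and away from zero, the best normalised total effort over all rules and equilibria is $\Theta(\min\{n,[n(1+nv\ln(2+nv))]^{2/3}\})$. For selfish players this is $\Theta(n^{2/3})$. For any fixed non-degenerate distribution on a compact interval of positive costs, full decentralisation becomes possible at a sharp threshold $v\sim 2\gamma/(\sqrt n\ln n)$, with $\gamma$ explicit. A fixed proportional reward needs a valuation that is $\Omega(\sqrt n)$ times larger.

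For selfish players and rules that may impose fines, we also find, within a factor of 30, how much the reward per unit of effort must vary to sustain any given distribution of effort.

## 1 Introduction

A permissionless system needs a large amount of effort, and it needs that effort to come from many players. Rewards attract effort, but they are most attractive to those with the lowest costs. Capping each contribution does not solve this, because a player can register again under another name.

With a fixed reward shared in proportion to effort, Arnosti and Weinberg [3] show that a miner whose cost is 20% below that of another active miner holds at least 20% of the total. For $n$ miners with known, evenly spaced costs, their equilibrium gives the largest miner a share of order $1/\sqrt n$.

There are two natural remedies. The designer can change the rule, for example by lowering the reward as effort grows [8]. The players may also care about decentralisation themselves. Azouvi and Hicks [4] model such *decentralisation conscious players* through the normalised total effort (NTE), which is the total effort divided by the largest contribution. They find that these players preserve decentralisation but cannot be expected to increase it, and suggest that this may take new reward mechanisms.

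How much decentralisation can the best mechanism obtain, and how much must players care for it to obtain full decentralisation?

The answer depends on what is known about the population. If there are exactly $n$ players, the designer can offer $n$ equal seats and pay nobody when more than $n$ are taken. Taking one seat each is then an equilibrium. An open system has no such headcount, so we treat the number of players as Poisson [17]. A player can then hide extra identities among the fluctuations of the population.

*Our contributions.* Section 2 extends the NTE game to private costs, free identities and arbitrary reward rules. Our impossibility results cover all equilibria, including mixed ones and those in which players use several identities. Our constructions exhibit one good equilibrium each.

Sections 3 and 4 consider non-negative rewards with a fixed budget that exceeds the highest cost of the target effort. In Section 3, we find the best NTE up to a constant factor for every common valuation $v$, when the cost density is bounded above and away from zero. It has order $n^{2/3}$ until $v$ has order $1/n$, and then grows until it reaches order $n$.

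In Section 4, we find the exact asymptotic valuation needed for full decentralisation, for any fixed non-degenerate distribution of bounded, positive costs. It has order $1/(\sqrt n\ln n)$, whereas a fixed proportional reward needs at least order $1/\ln n$.

In Section 5, we take selfish players with any cost distribution and allow fines. We characterise the contributions that can be sustained, up to a constant factor in how much rewards may vary. Section 6 discusses limitations and earlier work.

## 2 Modelling Rewards And Normalised Total Effort Without Identities

For contributions $x_i\ge0$, let $S=\sum_i x_i$ and $M=\max_i x_i$. The NTE is $F=S/M$, with $F=1$ if $S=0$. As in [4], a player with unit cost $c_i$ who receives a reward $R_i$ has utility

$$u_i=v\ln F-c_ix_i+R_i. \tag{1}$$

Players are *selfish* if $v=0$. The NTE is always computed over real players, although the reward rule sees only identities.

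**Definition 1 (Open Normalised Total Effort Game).** Fix $0<c_0<c_1$, a distribution $G$ on $[c_0,c_1]$, and $v\ge0$.

1. The players' costs form a Poisson process with intensity $\mu=nG$. Each player knows their own cost and regards the others as a Poisson process with the same intensity.
2. An *identity* consists of an effort $e\ge0$ and a message from a standard Borel space chosen by the designer. Each player simultaneously submits a finite, possibly empty, multiset of identities. Their contribution is the sum of these efforts.
3. A *reward rule* pays each identity a measurable function of that identity and the multiset of all other identities. A player's reward is the sum of the payments to their identities.

An *equilibrium* measurably assigns to each cost in $[c_0,c_1]$ a distribution over actions that maximise the expectation of (1), with finite expected contribution and reward.

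A randomised rule is represented by its expected payments. A rule has *budget* $R$ if its payments are non-negative and always sum to at most $R$. One example is the *fixed proportional reward* $R_i=Rx_i/S$. As in [4], an equilibrium is *1-value* if all contributing players contribute the same amount.

The NTE does not change when all contributions are scaled, so it can be large while the effort is negligible. We therefore also set a target for the total effort, and choose units so that it reads $S\ge1$. The condition $R>c_1$ then says that the budget covers the target at the highest cost.

*Notation.* In an equilibrium, the pairs $\theta=(\text{cost},\text{action})$ form a Poisson process whose intensity we call $\nu$. We write $c_\theta$, $x_\theta$ and $t_\theta$ for the cost, contribution and expected reward of a pair.

Let $\Delta(x)$ be the random change in $\ln F$ when a player contributing $x$ joins the others. Let $\Delta_+$ and $\Delta_-$ be its positive and negative parts, and let $H(x)=\mathbb E\Delta(x)$. Finally, let $U(c)\ge0$ be the equilibrium utility at cost $c$ minus the utility of free riding. Any action can be copied, so $U$ is non-increasing and, for $\nu$-almost every $\theta$,

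$$U(c_\theta)=t_\theta+vH(x_\theta)-c_\theta x_\theta,\qquad U(c)\ge U(c_\theta)+(c_\theta-c)x_\theta. \tag{2}$$

*Standard facts.* For a Poisson process $\Pi$ with intensity $\nu$ and a non-negative or integrable $f$, the Mecke equation [10] states that
$$\mathbb E\sum_{\theta\in\Pi}f(\theta,\Pi\setminus\theta)=\int\mathbb Ef(\theta,\Pi)\,d\nu.$$
For bounded $h\ge0$, the relative entropy of this process with respect to one of intensity $(1+h)\nu$ is $\int(h-\ln(1+h))\,d\nu\le\frac12\int h^2d\nu$. By Pinsker's inequality, their total variation distance satisfies

$$d_{TV}\le\tfrac12\Big(\int h^2\,d\nu\Big)^{1/2}. \tag{3}$$

We write $\Phi$ for the standard normal distribution function.

## 3 Optimal Decentralisation Under A Reward Budget

We prove the following theorem in Appendix C.

**Theorem 1.** *Let $R>c_1$, and let $G$ have a density between positive constants $g_0$ and $g_1$ on $[c_0,c_1]$. Put*

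$$W=1+nv\ln(2+nv),\qquad K=\min\{n,(nW)^{2/3}\}.$$

*For every $\eta>0$ there are $C$ and $n_0$, depending only on $\eta,c_0,c_1,g_0,g_1,R$, such that the following hold for all $n\ge n_0$ and $v\ge0$.*

1. *Some rule with budget $R$ has a 1-value equilibrium with $\Pr[S\ge1,\ F\ge K/C]\ge1-\eta$.*
2. *Every equilibrium of every rule with budget $R$ has $\Pr[S\ge1,\ F\ge CK]\le\eta$.*

The proof gives the same bounds for the Nakamoto coefficient, the least number of players who together contribute half of the effort.

The exponent can be understood as follows. If the $k$ cheapest players contribute equally, the cheapest of them earn a margin of order $k/n$. One more identity shifts the distribution seen by the rule by about $1/\sqrt k$, which limits the penalty it can attract. Deterring selfish players thus requires $k/n\lesssim1/\sqrt k$. Beyond that point, the rule still deters large deviations, and the valuation has to deter the small ones.

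### 3.1 A rule that attains the bound

Fix a large $k$ and a price $p\in[c_0/2,c_1]$. Let $Y$ be Poisson with mean $k$, and set

$$q=\frac{1+k^{-1/4}}{k},\qquad b=R(1-2k^{-1/4}),\qquad \phi(j)=\min\{1,(J-j)_+\},$$

where the real number $J$ solves $b\,\mathbb E\phi(Y)=p$. Call an identity with effort exactly $q$ a *seat*. The *cut-off rule* pays a seat $qb\,\phi(j)$ when there are $j$ other seats. It ignores all other identities.

A player who takes $m\ge1$ seats while the others hold $Y$ expects $\pi(m)=b\,\mathbb E\phi(Y+m-1)$ per unit of effort, so $\pi(1)=p$. Write $H_k=\mathbb E[\ln(1+1/Y);\,Y\ge1]$. We prove the next lemma in Appendix A.

**Lemma 1.** *Let $R>c_1$. For large $k$, the cut-off rule has budget $R$. Uniformly in $p$ and $m$,*

$$\pi(m)=R\,\Phi\big(\Phi^{-1}(p/R)-m/\sqrt k\big)+o(1),\qquad p-\pi(m)\ge\alpha\min\Big\{1,\frac{m-1}{\sqrt k}\Big\}, \tag{4}$$

*where $\alpha>0$ depends only on $c_0,c_1,R$.*

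*Suppose also that $k=\mu[c_0,\bar c]$, and that either (i) $p=\bar c=c_1$, or (ii) $v\le c_0/4$ and $p=\bar c-vH_k/q$. If*

$$A(m):=m(\pi(m)-c_0)-(p-c_0)\le\frac vq\Big(\ln m-\frac{m-1}{k}\Big)_+ \tag{5}$$

*for all integers $m\ge2$, then it is an equilibrium for players with cost at most $\bar c$ to take one seat and for the rest to free ride.*

### 3.2 A deviation available under every rule

Whatever the rule, a player can simulate a small additional population and submit all of its identities. The next lemma, proved in Appendix B, bounds what this earns.

**Lemma 2.** *Consider an equilibrium of a rule with budget $R$. Let $I$ be a measurable set of pairs, $k=\nu(I)$, and $T_I$ the total reward of the players in $I$. Let $\mathbb E_\varepsilon$ denote expectation when the intensity on $I$ is multiplied by $1+\varepsilon$. For all $c$ and $\varepsilon>0$,*

$$U(c)\ge\frac{\varepsilon}{1+\varepsilon}\mathbb E_\varepsilon T_I-\varepsilon\int_I\big(cx_\theta+v\,\mathbb E\Delta_-(x_\theta)\big)d\nu-v\ln(1+\varepsilon k). \tag{6}$$

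*Moreover, $\int\mathbb E\Delta_-(x_\theta)\,d\nu\le\ln(1+n)$, and*

$$R\ge\mathbb E_0T_I\ge\int_I\big(U(c_\theta)+c_\theta x_\theta+v\,\mathbb E\Delta_-(x_\theta)\big)d\nu-2v. \tag{7}$$

## 4 A Threshold For Full Decentralisation

Fix $G$, let $n\to\infty$, and let $v$ depend on $n$. A sequence of equilibria is *fully decentralised* if $\Pr[S\ge1]\to1$ and $F/n\to1$ in probability. We prove the following in Appendix D.

**Theorem 2.** *Let $G$ be any distribution whose support has minimum $c_0$ and maximum $c_1$, where $0<c_0<c_1<R$. Put*

$$z=\Phi^{-1}(c_1/R),\qquad \gamma=\max_{y\ge0}\ y\big(R\,\Phi(z-y)-c_0\big)>0.$$

1. *If $\liminf v\sqrt n\ln n>2\gamma$, then cut-off rules with budget $R$ have fully decentralised 1-value equilibria.*
2. *If any sequence of rules with budget $R$ has fully decentralised equilibria, then $\liminf v\sqrt n\ln n\ge2\gamma$.*
3. *If the fixed proportional reward $R$ has fully decentralised equilibria, then $\liminf v\ln n\ge R\big(1-\sqrt{c_0/c_1}\big)^2$.*

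The cut-off rule is therefore optimal for this purpose, including the constant. At the threshold, the decisive deviation uses order $\sqrt n$ identities. It gains about $\gamma/\sqrt n$ in profit and loses about $\frac v2\ln n$ in reliability.

For example, take $c_0=1$, $c_1=1.25$ and $R=2.5$. The threshold is asymptotically about $0.031/(\sqrt n\ln n)$, while the fixed reward needs at least about $0.028/\ln n$.

## 5 Equilibria Between Selfish Players With Arbitrary Costs

We now take $v=0$ and any $\mu$, and ask which distributions of effort can be sustained. In this section payments may be negative and there is no budget. We measure a rule by the risk it imposes: it has *spread* at most $B$ if the payment to any given identity with effort $e$ varies by at most $Be$ as the other identities vary.

Let $x(c)$ be the expected contribution at cost $c$. The usual incentive argument [16] shows that $x$ must be non-increasing. Call any non-increasing $x\ge0$ with $\int x\,d\mu>0$ a *profile*, and let $\bar c$ be the least cost with $\int_{(\bar c,c_1]}x\,d\mu=0$. An equilibrium *implements* $x$ if its expected contribution is $x(c)$ for every $c\le\bar c$ and zero for $\mu$-almost every higher cost.

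For $c,s\in[c_0,\bar c]$ with $x(s)>0$, define

$$V(c)=\int_c^{\bar c}x(r)\,dr,\qquad p(s)=s+\frac{V(s)}{x(s)},\qquad \sigma(s)^2=\int_{\{x\le x(s)\}}x^2\,d\mu.$$

Here $V$ and $p$ are the rent and unit price that would be needed even with verified identities. The quantity $\sigma(s)$ is the standard deviation of the total of all contributions of size at most $x(s)$, when players contribute exactly according to $x$. Set

$$\beta(x)=\bar c-c_0+\sup_{x(s)>0,\ c<p(s)}\frac{(p(s)-c)^2\,\sigma(s)}{V(c)}, \tag{8}$$

where an empty supremum is zero. We prove the following in Appendix E.

**Theorem 3.** *Let $v=0$, let $\mu$ be any finite measure on $[c_0,c_1]$, and let $x$ be a profile.*

1. *If a rule with spread at most $B$ has an equilibrium implementing $x$, then $B\ge\beta(x)/3$.*
2. *If $\beta(x)<\infty$, some rule with spread at most $10\beta(x)$ implements $x$ in a pure equilibrium where no player uses more than one identity. Its payments are non-negative if $10\beta(x)\le c_0$.*

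In this equilibrium, larger identities receive a weakly lower expected reward per unit of effort, yet their owners do not gain by splitting them. Appendix F applies the theorem to a few cheap players facing many expensive ones.

**Corollary 1.** *Let $v=0$, and let $\mu$ consist of mass $k$ at $c_0$ and mass $n$ at $c_1$, with $1\le k\le n$. Fix $B\ge30(c_1-c_0)$. Over profiles implemented with spread at most $B$, the supremum of $\int x\,d\mu\,/\,x(c_0)$ is $\Theta(k+\sqrt{n/k})$.*

For $k=1$, a player with a constant cost advantage can thus be held to a fraction $O(1/\sqrt n)$ of the expected effort, and no rule with bounded spread achieves a smaller order.

## 6 Discussion

### 6.1 What decentralisation conscious players add

Under the assumptions of Theorem 1, the valuation improves the order of the NTE exactly when $nv$, the expected total valuation, is large compared with the budget. Full decentralisation needs a total valuation of order $\sqrt n/\ln n$. The rule and the valuation play complementary roles. A player who takes very many seats is likely to trigger the cut-off. A player who takes two is hard to detect, but roughly halves the NTE and bears that loss in their own utility.

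### 6.2 Modelling constraints

*Equilibrium selection.* Our rules use knowledge of $\mu$ and $v$, and may have other, less decentralised equilibria. We do not show that learning reaches the equilibria we construct.

*Risk and sabotage.* The cut-off rule pays nothing with constant probability, which matters if players are risk averse. An attacker who accepts a loss can raise that probability with $O(\sqrt k)$ seats. We do not claim resistance to such attackers or to coalitions.

*Information.* Efforts are chosen once and simultaneously, as in [3,4]. Our upper bounds do not cover outside evidence about identities, repeated interaction, or auctions that assign effort after seeing bids.

### 6.3 Related Work

The NTE, the utility (1) and 1-value equilibria come from Azouvi and Hicks [4], who assume complete information and analyse rewards for two players. Kwon et al. [9] prove an impossibility of full decentralisation without Sybil costs in a different, dynamic model. Chen et al. [6] and Leshno and Strack [11] characterise proportional rewards axiomatically.

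Lowering rewards as participation grows is not our idea. Kiffer and Rajaraman [8] show that it improves on the equilibrium of [3] when the miners and their costs are known. Mazorra and Della Penna [14] use shrinking rewards, including a cut-off, to share a prize between identical players. Anchuri et al. [2] use decreasing payments per identity in rollups.

Pan et al. [18] show that symmetric, non-wasteful, truthful and Sybil-proof mechanisms must allocate to the highest bidders, and that Bayesian Sybil-proofness allows more. Garimidi et al. [7] construct procurement mechanisms that avoid a single winner. Li et al. [12] find the least concentrated Sybil-proof contest within a two-parameter family. We are not aware of earlier matching bounds on decentralisation over all reward rules under population uncertainty.

The limit of order $1/\sqrt n$ on an individual's influence is familiar from public goods [1,13], and hiding within statistical noise underlies covert communication [5]. Theorem 3 uses Myerson's payment identity [16]. Its rule treats contributions in order of size, an idea from serial cost sharing [15].

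## 7 Conclusion

For Poisson populations with a sufficient fixed budget and a cost density bounded above and below, reward design alone reaches an NTE of order $n^{2/3}$ and no more. Decentralisation conscious players can take the system to full decentralisation, and the right rule reduces the valuation they need by a factor of order at least $\sqrt n$. It remains open whether these bounds can be attained in every equilibrium, or without knowing the cost distribution, and how Theorem 3 extends to $v>0$.

## References

1. Al-Najjar, N., Smorodinsky, R.: Pivotal players and the characterization of influence. Journal of Economic Theory 92(2) (2000)
2. Anchuri, P., Berger, B., Campanelli, M., Mamageishvili, A.: One node, two roles: Simultaneous contests for validation and attention in rollups. arXiv:2610.12220
3. Arnosti, N., Weinberg, S.M.: Bitcoin: A natural oligopoly. arXiv:1811.08572
4. Azouvi, S., Hicks, A.: Decentralisation conscious players and system reliability. arXiv:2204.11980
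5. Bash, B., Goeckel, D., Towsley, D.: Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC 31(9) (2013)
6. Chen, X., Papadimitriou, C., Roughgarden, T.: An axiomatic approach to block rewards. AFT (2019)
7. Garimidi, P., Neuder, M., Roughgarden, T.: Beyond winner-take-all procurement auctions. arXiv:2603.27779
8. Kiffer, L., Rajaraman, R.: HaPPY-Mine: Designing a mining reward function. Financial Cryptography (2021)
9. Kwon, Y., Liu, J., Kim, M., Song, D., Kim, Y.: Impossibility of full decentralization in permissionless blockchains. AFT (2019)
10. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
11. Leshno, J., Strack, P.: Bitcoin: An axiomatic approach and an impossibility theorem. AER: Insights 2(3) (2020)
12. Li, Y., Wang, Z., Cartlidge, J.: Sybil-proof allocation mechanisms for block-production rights: Participation, concentration, and MEV capture. arXiv:2612.21054
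13. Mailath, G., Postlewaite, A.: Asymmetric information bargaining problems with many agents. Review of Economic Studies 57(3) (1990)
14. Mazorra, B., Della Penna, N.: The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813
15. Moulin, H., Shenker, S.: Serial cost sharing. Econometrica 60(5) (1992)
16. Myerson, R.: Optimal auction design. Mathematics of Operations Research 6(1) (1981)
17. Myerson, R.: Population uncertainty and Poisson games. International Journal of Game Theory 27(3) (1998)
18. Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A.: On Sybil-proof mechanisms. arXiv:2407.14485

## A Proof of Lemma 1

*The rule.* For large $k$ we have $p<b$, so $J$ exists by continuity. Also,
$$\Pr[Y\le J-m]\le\mathbb E\phi(Y+m-1)\le\Pr[Y\le J-m+1].$$
The distribution function of $(Y-k)/\sqrt k$ converges uniformly to $\Phi$, and $p/R$ stays in a compact subset of $(0,1)$. Hence $J=k+(\Phi^{-1}(p/R)+o(1))\sqrt k$, and the first part of (4) follows. For large $k$, the total payment is at most
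$$(J+1)qb=R\big(1-k^{-1/4}+O(k^{-1/2})\big)\le R.$$

Next,
$$\pi(m)-\pi(m+1)=b\sum_j\big(\phi(j)-\phi(j+1)\big)\Pr[Y=j-m+1].$$
The weights $\phi(j)-\phi(j+1)$ are non-negative, sum to one, and vanish unless $|j-J|\le2$. For $m\le\sqrt k+1$, the probabilities are taken at points $k+O(\sqrt k)$, so they are $\Omega(1/\sqrt k)$ by Stirling's formula. Summing over $m$ and using that $\pi$ is non-increasing gives the second part of (4).

*The equilibrium.* Suppose the others follow the stated strategy, so that $Y$ of them contribute $q$. If $Y=0$, then $\Delta(x)=0$. Otherwise, contributing $x$ changes the NTE from $Y$ to $(Yq+x)/\max\{q,x\}$. Thus $H$ is non-decreasing up to $q$ and non-increasing afterwards, with $H(q)=H_k$. Using $\mathbb E[1/(Y+1)]\le1/k$ and $qk\ge1$, we get

$$H(x)\le\mathbb E\frac{2x}{q(Y+1)}\le2x,$$

$$H(q)-H(mq)=\ln m-\mathbb E\ln\Big(1+\frac{m-1}{Y+1}\Big)\ge\Big(\ln m-\frac{m-1}k\Big)_+.$$

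In particular, the price in case (ii) lies in $[c_0/2,c_1]$.

A player with at least one seat gains nothing from further unpaid effort. Moving from one seat to $m\ge2$ seats gains at most $qA(m)-v(H(q)-H(mq))$, which is non-positive by (5).

It remains to compare one seat, worth $q(p-c)+vH(q)$, with no seat and effort $x$, worth $vH(x)-cx$. In case (i), the first is always at least the second. In case (ii), the first equals $q(\bar c-c)$, and the second has maximum zero at $x=0$. The stated strategy is a best response in both cases. ∎

## B Proof of Lemma 2

A player with cost $c$ privately samples a Poisson process $\theta_1,\dots,\theta_m$ with intensity $\varepsilon\nu$ restricted to $I$, and submits all identities of all the sampled actions.

The real and simulated pairs together form a Poisson process with the intensity that defines $\mathbb E_\varepsilon$. Given their union, each pair in $I$ is simulated with probability $\varepsilon/(1+\varepsilon)$. Payments do not depend on ownership, so the expected reward is $\frac{\varepsilon}{1+\varepsilon}\mathbb E_\varepsilon T_I$. The expected cost is $\varepsilon c\int_Ix_\theta\,d\nu$.

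If $m\ge1$, let $X$ be the sum of the simulated contributions and $x_*$ the largest. Since $x_*\le X\le mx_*$, contributing $X$ gives an NTE at least $1/m$ times that from contributing $x_*$. Hence
$$\Delta(X)\ge-\sum_j\Delta_-(x_{\theta_j})-\ln(1+m),$$
which also holds for $m=0$. Taking expectations, with $\mathbb E\ln(1+m)\le\ln(1+\varepsilon k)$, proves (6).

Now fix contributions by $N$ players with $S>0$, and let $F_{-i}$ be the NTE without player $i$. We can have $F_{-i}>F$ only if $i$ is the unique largest contributor, and $F_{-i}\le N$. The Mecke equation and Jensen's inequality give $\int\mathbb E\Delta_-(x_\theta)\,d\nu\le\ln(1+n)$.

In the other direction, $\ln F-\ln F_{-i}\le2x_i/S$. Indeed, if $x_i\le S/2$, the difference is at most $-\ln(1-x_i/S)\le2x_i/S$. Otherwise it is at most $\ln F<\ln2<2x_i/S$. Summing over $i$ and applying the Mecke equation gives $\int\mathbb E\Delta_+(x_\theta)\,d\nu\le2$. Since $\mathbb E_0T_I=\int_It_\theta\,d\nu$, the identity in (2) now yields (7). ∎

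## C Proof of Theorem 1

Write $w=nv$ and $D_0=n^{-1/3}W^{2/3}$. Implied constants depend only on $c_0,c_1,g_0,g_1,R$.

*Part 1.* If $v\ge3\gamma/(\sqrt n\ln n)$, we use part 1 of Theorem 2, whose proof relies only on Lemma 1 and is uniform over such $v$.

Otherwise $v=o(1)$ and $W=O(\sqrt n)$, so $D_0=O(1)$. Let $\delta=\kappa D_0$, where the constant $\kappa>0$ is small enough that $\delta\le\min\{\alpha,c_1-c_0\}$. We apply case (ii) of Lemma 1 with $\bar c=c_0+\delta$. Then $g_0n\delta\le k\le g_1n\delta$, so $k\ge g_0\kappa(nW)^{2/3}\to\infty$.

Since $p-c_0\le\delta$, (4) gives
$$A(m)\le(m-1)\delta-m\alpha\min\{1,(m-1)/\sqrt k\}.$$
This is non-positive if $m-1\ge\sqrt k$ or $m\ge\delta\sqrt k/\alpha$. We therefore only need to check (5) for
$$2\le m<\delta\sqrt k/\alpha\le\min\{\sqrt k,\ \kappa^{3/2}\sqrt{g_1}\,W/\alpha\}.$$

In this range $A(m)\le m\delta$. For large $n$, the right side of (5) is at least $\frac12vk\ln m\ge\frac12g_0w\delta\ln m$. If (5) failed, we would have $w<2m/(g_0\ln m)$, and hence
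$$W\le1+\frac{2m}{g_0\ln m}\ln\Big(2+\frac{3m}{g_0}\Big)\le C'm,$$
with $C'$ depending only on $g_0$. For small enough $\kappa$, this contradicts the upper bound on $m$.

Lemma 1 now gives an equilibrium with $S=qY$ and $F=\max\{Y,1\}$. By Chebyshev's inequality, $S\ge1$ and $F\ge k/2$ with probability tending to one.

*Part 2.* If $W\ge\sqrt n$, then $K=n$. The claim follows from Markov's inequality, because $F$ is at most the number of players when $S>0$.

Suppose that $W<\sqrt n$. Since $w\le2W$, we have $v=O(n^{-1/2})$. Applying (7) to all pairs gives $\mathbb ES\le(R+2v)/c_0=O(1)$.

For $j\ge1$, put $u=2^j$ and $D=uD_0$. Let $S_j$ be the expected total effort of players with cost in $(c_0+D/2,\,c_0+D]$. We claim that $S_j=O(2^{-j/2})$. We may assume that $D/2<c_1-c_0$, as otherwise $S_j=0$.

We apply Lemma 2 with
$$I=\{\theta:c_\theta\le c_0+D\},\qquad \delta=\frac{D}{uW},\qquad c=c_0+\delta,\qquad \varepsilon=\frac1{g_0n\delta}.$$
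Here $c\le c_1$ and $k\le g_1nD$. As $0\le T_I\le R$, (3) gives
$$\frac{\mathbb E_\varepsilon T_I}{1+\varepsilon}\ge\mathbb E_0T_I-R\varepsilon(1+\sqrt k/2).$$
Substituting this and (7) into (6), the terms in $\Delta_-$ cancel and we obtain
$$\frac{U(c)}\varepsilon\ge\int_IU(c_\theta)\,d\nu+\int_I(c_\theta-c)x_\theta\,d\nu-2v-R\varepsilon(1+\sqrt k/2)-\frac v\varepsilon\ln(1+\varepsilon k).$$

The first integral is at least $\mu[c_0,c]\,U(c)\ge U(c)/\varepsilon$. The second is at least $DS_j/2-\delta\,\mathbb ES$. Therefore
$$\frac{S_j}2\le\frac{\mathbb ES}{uW}+\frac{2v}{D}+\frac{R\varepsilon(1+\sqrt k/2)}{D}+\frac{v\ln(1+\varepsilon k)}{\varepsilon D}.$$

We bound the four terms using $nD=u(nW)^{2/3}\ge uW\ge1$.

- The first is $O(1/u)$.
- The second is $2w/(nD)=O(1/u)$.
- The third is $O(\varepsilon\sqrt{nD}/D)=O\big(uW/(\sqrt n\,D^{3/2})\big)=O(u^{-1/2})$.
- The fourth is at most $\frac{g_0w}{uW}\ln(1+g_1uW/g_0)$. This is $O((1+\ln u)/u)$, because $W\le(2+w)^2$ and $w\ln(2+w)\le W$.

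This proves the claim. Choose a constant $j_0$ with $\sum_{j>j_0}S_j\le\eta/4$, and call a player cheap if their cost is at most $c_0+2^{j_0}D_0$. The number $N'$ of cheap players has mean at most $g_12^{j_0}K$.

By Markov's inequality, with probability at least $1-\eta$, the other players contribute less than $1/2$ in total and $N'\le2g_12^{j_0}K/\eta$. If also $S\ge1$, the cheap players contribute at least $S/2$. Then $N'M\ge S/2$, so $F\le2N'$. ∎

## D Proof of Theorem 2

*Part 1.* Fix a constant $a>2\gamma$ and let $v\ge a/(\sqrt n\ln n)$. We use case (i) of Lemma 1, where $k=n$ and $A(m)\le m(\pi(m)-c_0)$.

Choose $y_1$ with $R\Phi(z-y_1)<c_0/2$. By (4), $A(m)\le0$ for all $m\ge y_1\sqrt n$ when $n$ is large. For $2\le m<y_1\sqrt n$, the right side of (5) is at least $(1-o(1))\,a\sqrt n\,\ln m/\ln n$. There are two cases.

1. If $m\le\sqrt n/\ln^2n$, then $A(m)\le c_1\sqrt n/\ln^2n$, which is smaller for large $n$.
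2. Otherwise the right side is at least $(a/2-o(1))\sqrt n$, while (4) gives $A(m)\le(\gamma+o(1))\sqrt n$.

Thus (5) holds for large $n$. In the resulting equilibrium every player takes one seat, so the sequence is fully decentralised.

*The structure of fully decentralised equilibria.* For parts 2 and 3, we may pass to a subsequence along which the quantity in question converges to its lower limit $a$, and assume that $a<\infty$. In both cases $v\to0$.

Let $q$ now denote a median of $x_\theta$ under $\nu/n$, and let $N$ be the number of players. With probability tending to one, we have $M>0$ and $M\ge q$, and at least $n/3$ players contribute at most $q$. Full decentralisation gives
$$\sum_i(1-x_i/M)=N-F=o(n)\quad\text{in probability}.$$
It follows that $q>0$ for large $n$ and that $M/q\to1$ in probability. Since $S=FM$, we get $S/(nq)\to1$ in probability, and so $\liminf nq\ge1$.

For fixed $\eta>0$, we have $\nu\{x_\theta>(1+\eta)q\}\to0$, because $M/q\to1$. We also have $\nu\{x_\theta<(1-\eta)q\}=o(n)$, because each such player adds at least $\eta$ to $N-F$ when $M\ge q$. Hence there are $\eta_n\to0$ such that
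$$I=\{\theta:|x_\theta-q|\le\eta_nq\}\quad\text{satisfies}\quad k=\nu(I)=(1-o(1))n.$$

Fix $\eta>0$ again. As $c_1$ is in the support of $G$, for large $n$ the set $I$ contains a positive measure of pairs with cost at least $c_1-\eta$. By (2), $U(c)\ge(c_1-\eta-c)_+(1-\eta_n)q$ for every $c$. So $U(c_\theta)+c_\theta x_\theta\ge(c_1-\eta)(1-\eta_n)q$ on $I$. Since $\eta$ is arbitrary, (7) gives

$$R\ge\mathbb E_0T_I\ge(c_1-o(1))\,nq-2v. \tag{9}$$

Along a further subsequence, $nq\to\lambda\in[1,R/c_1]$. Finally, since $c_0$ is in the support of $G$, (7) shows that for each fixed $c>c_0$,

$$U(c)\le\frac{R+2v}{\mu[c_0,c]}=O(1/n). \tag{10}$$

*Part 2.* Here $v\sqrt n\ln n\to a$. Fix $y>0$ and let $\varepsilon=y/\sqrt n$. The variable $\psi=T_I/(\lambda R)$ lies in $[0,1]$, and $\liminf\mathbb E_0\psi\ge\Phi(z)$ by (9).

We use the Neyman–Pearson argument. Let $N_I$ be the number of players in $I$. The likelihood ratio of the enlarged population to the original one is $L=e^{-\varepsilon k}(1+\varepsilon)^{N_I}$, which increases with $N_I$. For $z'<z$, let $\mathcal A$ be the event $N_I\le k+z'\sqrt k$, and let $L_0$ be the value of $L$ at this boundary. Then $(\psi-\mathbf 1_{\mathcal A})(L-L_0)\ge0$ pointwise, so
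$$\mathbb E_\varepsilon(\psi-\mathbf 1_{\mathcal A})\ge L_0\,\mathbb E_0(\psi-\mathbf 1_{\mathcal A}).$$
By the central limit theorem, $\mathbb E_0\mathbf 1_{\mathcal A}\to\Phi(z')$ and $\mathbb E_\varepsilon\mathbf 1_{\mathcal A}\to\Phi(z'-y)$. The right side is therefore eventually non-negative. Letting $z'\uparrow z$ gives $\liminf\mathbb E_\varepsilon T_I\ge\lambda R\,\Phi(z-y)$.

Now multiply (6) by $\sqrt n$. We have
$$\int_Ix_\theta\,d\nu\to\lambda,\qquad v\int\mathbb E\Delta_-(x_\theta)\,d\nu\le v\ln(1+n)\to0,\qquad v\sqrt n\ln(1+\varepsilon k)\to a/2.$$
Together with (10), this yields $0\ge\lambda y\,(R\Phi(z-y)-c)-a/2$. Letting $c\downarrow c_0$ and maximising over $y$ gives $a\ge2\lambda\gamma\ge2\gamma$.

*Part 3.* Here $v\ln n\to a$. Contributing a fixed amount $X$ lowers the expected reliability term by at most $v\,\mathbb E\ln F\le v\ln(1+n)$. Hence
$$U(c)\ge\mathbb E\frac{RX}{S+X}-cX-v\ln(1+n).$$
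We know that $S\to\lambda\le R/c_1$ in probability. Using (10) and letting $c\downarrow c_0$ gives
$$a\ge\frac{RX}{R/c_1+X}-c_0X.$$
Taking $X=R/\sqrt{c_0c_1}-R/c_1$ proves the claim. ∎

## E Proof of Theorem 3

Unless stated otherwise, costs lie in $[c_0,\bar c]$. Since $x$ is non-increasing, whenever $x(s)>0$ we have $s\le p(s)\le\bar c$ and

$$V(c)\ge V(s)+(s-c)x(s)=x(s)(p(s)-c). \tag{11}$$

In particular, the denominators in (8) are positive.

If $0<x(s')\le x(s)$, then $p(s')\ge p(s)$. This is immediate when $p(s)\le s'$, and otherwise follows from (11) with $c=s'$. Thus $p(s)$, like $\sigma(s)$, depends only on $x(s)$.

*Part 1.* In equilibrium, $U(c)\ge U(s)+(s-c)x(s)$ for all $c$ and $s$. So $U$ is convex with subgradient $-x$, which gives $U=V+u_0$ with $u_0=U(\bar c)\ge0$. The expected reward at a cost $s$ with $x(s)>0$ is therefore $x(s)p(s)+u_0$.

Let $h\ge0$ be a bounded function of cost that vanishes above $\bar c$ and wherever $x=0$. A player can simulate a Poisson population with intensity $h\nu$. By the Mecke equation, each simulated player then faces a population with intensity $(1+h)\nu$. By (3) and the bound on the spread, its expected reward falls by at most $B\rho$ per unit of effort, where $\rho=\min\{1,\frac12(\int h^2d\mu)^{1/2}\}$. Hence

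$$V(c)+u_0\ge\int h(r)\big[x(r)(p(r)-c-B\rho)+u_0\big]\,d\mu(r). \tag{12}$$

First take $c=c_0$ and $s<\bar c$, and let $h$ be a large multiple of the indicator of $\{r\in(s,\bar c]:x(r)>0\}$. This set has positive measure, and $p\ge s$ on it. If $B<s-c_0$, the right side of (12) is unbounded. So $B\ge\bar c-c_0$.

Next take $c,s$ with $a=p(s)-c>0$ and $\sigma=\sigma(s)>0$. Then $B\ge a>0$. Choose
$$h=\frac{a}{B\sigma}\,x\,\mathbf 1\{x\le x(s)\}.$$
We have $B\rho\le a/2$ and $\int hx\,d\mu=a\sigma/B$. Also $p\ge p(s)$ wherever $h>0$. So (12) gives
$$V(c)+u_0\ge\frac{a^2\sigma}{2B}+u_0\int h\,d\mu.$$
If $\int h\,d\mu\ge1$, then $a^2\sigma\le2BV(c)$. Otherwise $a\sigma/B=\int hx\,d\mu\le x(s)$, and (11) gives $a^2\sigma\le BV(c)$. The supremum in (8) is thus at most $2B$, so $\beta(x)\le3B$.

*Part 2: the rule.* Write $\beta=\beta(x)$, and let $\mathcal E$ be the set of positive values of $x$ on $[c_0,\bar c]$. The rule ignores, and does not pay, identities whose effort is outside $\mathcal E$. For $e=x(s)\in\mathcal E$, put
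$$p_e=p(s),\qquad \sigma_e=\sigma(s),\qquad \tau_e=\sigma_e+e,\qquad \omega_e=e/\sqrt{\tau_e}.$$
We call $\omega_e$ the weight of an identity with effort $e$. For such an identity, let $Z_e$ be the total weight of the other identities with effort at most $e$.

When the other identities come from players following $x$, the variable $Z_e$ has a finite mean $\bar Z_e$ and variance $\int_{\{0<x\le e\}}x^2/\tau_x\,d\mu$. The measure $x^2\,d\mu$ gives mass $\sigma_e^2$ to this domain. By the definition of $\sigma$, it gives mass at most $r^2$ to $\{\sigma_x\le r\}$. Writing $1/\sigma_x=\int_{\sigma_x}^\infty r^{-2}dr$, we obtain
$$\operatorname{Var}Z_e\le\int_0^\infty\frac{\min\{r^2,\sigma_e^2\}}{r^2}\,dr=2\sigma_e.$$
By Chebyshev's inequality, $\xi_e=(Z_e-\bar Z_e)/\sqrt{\tau_e}$ then lies in $[-2,2]$ with probability at least $1/2$.

Let $\chi(t)=\min\{3,\max\{-2,t\}\}$, and let $\bar\chi_e$ be the mean of $\chi(\xi_e)$ under this play. The rule pays the identity
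$$e\,\big[p_e-2\beta\,(\chi(\xi_e)-\bar\chi_e)\big].$$
Its spread is at most $10\beta$, and its payments are at least $e(c_0-10\beta)$.

A lone identity expects $p_e$ per unit of effort. Suppose that its owner adds weight $\zeta\ge0$ to $Z_e$ through other identities. Then $\chi(\xi_e)$ never falls, and with probability at least $1/2$ it rises by at least $\min\{1,\zeta/\sqrt{\tau_e}\}$. The expected payment per unit of effort is therefore at most

$$p_e-\beta\min\{1,\zeta/\sqrt{\tau_e}\}. \tag{13}$$

*Part 2: best responses.* A player with cost above $\bar c$ cannot profit, since $p_e\le\bar c$. A player with cost $c\le\bar c$ earns $V=V(c)$ by following $x$.

Suppose that this player instead submits efforts $e_1\le\dots\le e_m$ in $\mathcal E$. Put
$$a_j=(p_{e_j}-c)_+,\qquad \tau_j=\tau_{e_j},\qquad \zeta_j=\sum_{i<j}\omega_{e_i},\qquad Q=\sqrt{\beta V}.$$
By (11), $e_ja_j\le V$, and we have $a_j\le\bar c-c_0\le\beta$. So $a_j^2e_j\le(\bar c-c_0)V$, and (8) gives $a_j\sqrt{\tau_j}\le Q$. By (13), the payoff is at most
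$$\sum_je_j\big(a_j-\beta\min\{1,\zeta_j/\sqrt{\tau_j}\}\big).$$

If no term is positive, the payoff is at most $0\le V$. Otherwise let $\ell$ be the last index with a positive term. The earlier terms sum to at most
$$\sum_{j<\ell}\omega_{e_j}\,a_j\sqrt{\tau_j}\le Q\zeta_\ell.$$
Since $a_\ell\le\beta$, the minimum in term $\ell$ equals $\zeta_\ell/\sqrt{\tau_\ell}$. That term is therefore
$$e_\ell a_\ell\Big(1-\frac{\beta\zeta_\ell}{a_\ell\sqrt{\tau_\ell}}\Big)\le V\Big(1-\frac{\beta\zeta_\ell}{Q}\Big)=V-Q\zeta_\ell.$$
The total is at most $V$, so following $x$ is a best response. ∎

## F Proof of Corollary 1

Write $d=c_1-c_0$, $e=x(c_1)$ and $f=x(c_0)$. The ratio in question is $k+ne/f$.

For the upper bound, we may assume that $e>0$, so that $\bar c=c_1$. Theorem 3 gives $\beta(x)\le3B$. Taking $(c,s)=(c_0,c_1)$ in (8) gives $V(c_0)\ge d^2e\sqrt n/(3B)$. Taking $c=s=c_0$ gives $V(c_0)\sqrt k/f\le3B$. Together these imply
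$$ne/f\le(3B/d)^2\sqrt{n/k}.$$

For the lower bound, take $f=2\sqrt{nk}$ and $x(c)=1+\sqrt n\,(c_1-c)/d$ for $c>c_0$. This is a profile, with ratio $k+\frac12\sqrt{n/k}$.

For $s>c_0$, we have $\sigma(s)=\sqrt n$ and $p(s)\le c_1$. As $V(c)\ge\sqrt n(c_1-c)^2/(2d)$, the quotient in (8) is at most $2d$.

For $s=c_0$, (11) bounds the quotient by
$$\frac{(p(c_0)-c_0)\,\sigma(c_0)}{f}=\frac{V(c_0)\,\sigma(c_0)}{f^2}\le\frac{2d\sqrt n\cdot3k\sqrt n}{4nk}\le2d.$$
Hence $\beta(x)\le3d$, and Theorem 3 implements $x$ with spread at most $30d$. ∎
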